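\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rb}{\overline{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ii}[2]{\llbracket #1 ; #2\rrbracket}
\newcommand{\I}[1]{I_{\{#1\}}}

\title{Superpolynomial finite state approximation of partially observed Markov chains with bounded densities and finite or Gaussian observations}
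\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many hidden states are needed to approximate an optimal stopping problem for a partially observed, possibly controlled, Markov chain on an arbitrary state space. Suppose that the transition kernel has a bounded density with respect to a reference probability, and that there are finitely many observations and actions. Given the initial state and a bounded reward, we construct a chain on $N$ points that reproduces the law of the observations and the expected reward of every strategy within $T\exp(-c\log^2N)$, for all horizons $T$ at once. This is faster than every power of $N$, in any dimension, without regularity or mixing. The order $\log^2N$ is optimal. For uncontrolled chains with $q$ observation values and a density that is also bounded away from zero, the best worst-case constant for the law of the observations is exactly $1/(2\log q)$. When a bounded signal is observed in Gaussian noise and the reward depends on the hidden state only, we obtain the bound $T\exp(-c\log^2N/\log\log N)$.
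\end{abstract}

\section{Introduction}

The subject of this paper is the number of hidden states needed to approximate an optimal stopping problem for a partially observed Markov chain with a general state space. Numerical methods for such problems commonly begin by replacing the hidden chain with a chain on $N$ points. The filter then becomes a vector of length $N$, and $N$ governs the cost of everything that follows. One expects the error to be a power of $N$, set either by the dimension and smoothness of the model or by the Monte Carlo rate. We show that for finitely valued or Gaussian observations it can be made smaller than every power of $N$.

In \cite{PRS}, the hidden chain is finite from the outset, and its filter is quantized together with the observation. In \cite{SDN}, which is our starting point, de Saporta, Dufour and Nivot treat a hidden state in $\RR^m$. They assume that the kernel has a bounded Lipschitz density with respect to a reference measure and that the density of the observation is bounded below, and they quantize the reference measure. Their bound for this step is proportional to the quantization error, which is of order $N^{-1/m}$ in general, and their estimate of the constant grows geometrically with the horizon. The errors of quantized filters \cite{PP,PS} and of the finite models of \cite{KBY} are likewise controlled by the mesh of a grid. Random grids, used in \cite{Rust} for fully observed problems, and particle methods \cite{BEHZ,Lim} remove the dimension from the exponent, but their rates remain polynomial. In realization theory, it is classical that the rank of a process bounds its number of hidden states from below \cite{Gilbert}, and that finite rank does not imply finitely many states \cite{FR}. Reduction algorithms are proposed in \cite{FGS,KMD}. We know of no earlier superpolynomial bound for chains whose density is merely bounded.

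Our main result, Theorem~\ref{th:main}, assumes that the transition density is at most $\rb$ and that there are $q<\infty$ pairs (action, observation). It provides a chain with at most
\[
\big(q\rb\log(1/\eps)\big)^{C}\exp\sqrt{8\log q\,\log(1/\eps)}
\]
states, $C$ being an absolute constant, whose error is at most $T\eps$ for every horizon $T$ and every strategy. In terms of $N$, the error per step is $\exp(-c\log^2N)$. The chain can be computed in polynomial time by sampling and linear algebra. Theorem~\ref{th:lower} exhibits a model for which no finite state chain achieves a better order. For uncontrolled chains whose density is also bounded away from zero, Theorems~\ref{th:sharp} and~\ref{th:lower} identify the worst-case rate for the law of the observations:
\[
\exp\Big(-(1+o(1))\frac{\log^2N}{2\log q}\Big).
\]
We also treat a bounded signal observed in Gaussian noise, for rewards that depend on the hidden state only, at the price of a factor $\log\log N$. As a further consequence, a single predictor has cumulative excess logarithmic loss $T^{o(1)}$ on all uncontrolled models with given $q$ and $\rb$, although this class is nonparametric and has no smoothness.

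These results have three limitations. Our grids depend on the kernel, the sensor, the initial state and the reward, whereas those of \cite{SDN} serve all Lipschitz rewards and allow more general observations. We deal with the reduction to a finite hidden chain, and not with the solution of the resulting finite problem. Finally, without a lower bound on the density, we only locate the optimal constant for uncontrolled chains between $1/(8\log q)$ and $1/(2\log q)$.

The construction has two steps. We first write each transition as a choice within a short random list of points, as in channel simulation by rejection sampling \cite{HJMR}. Whatever law is given to the list, the result is a Markov kernel, so no renormalization is needed. We then replace the law of the list by a cubature formula, in the spirit of recombination \cite{LL}. The main point is the choice of the functions to be integrated exactly. An error made at one date is seen only through the transitions that precede and follow it. These are Hilbert--Schmidt operators, so a limited number of linear conditions makes each of them damp the error by a power of $N$. With $N$ points one can afford this for about $\log N$ transitions, and the gains multiply. A related multiplication of gains underlies the superlinear convergence of Krylov methods \cite{Winther}. Rates of the same shape appear for matrix product approximations of quantum spin chains \cite{KAA,OHA}, where the approximation does not have to be a Markov chain.

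Section~\ref{sec:pb} sets out the problem. Section~\ref{sec:approx} contains the construction, the error bound and their consequences. Section~\ref{sec:ex} presents the extremal example and returns to the water tank of \cite{SDN}. The proof of the upper bound with the exact constant is in the Appendix.

\section{Problem formulation}\label{sec:pb}

We write $\ii{a}{b}$ for the set of integers from $a$ to $b$ and $I_E$ for the indicator of $E$. Logarithms are natural. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $\|\cdot\|_p$ is the $L^p$ norm. All functions are measurable.

\subsection{Optimal stopping}

Consider a measurable space $\XX$ of hidden states, a point $\bx\in\XX$, an observation space $\YY$ and a finite action set $\Act$. We are given a transition kernel $R(du|x,a)$ on $\XX$, a kernel $G(dv|u,a)$ on $\YY$ called the sensor, and a reward $\bH:\XX\times\YY\to[0,1]$. Pure stopping corresponds to $|\Act|=1$, and we then call the chain uncontrolled.

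\medskip\noindent\textbf{Assumption A.} There are a probability measure $\lambda$ on $\XX$ and a constant $\rb\geq1$ such that $R(du|x,a)=r(u,x,a)\lambda(du)$ with $0\leq r\leq\rb$.

\medskip\noindent\textbf{Assumption B.} The set $\YY$ is finite, and $q=|\Act|\,|\YY|\geq2$.

\medskip
Both assumptions are in force throughout, except that Corollary~\ref{cor:gauss} and Section~\ref{sec:tank} dispense with Assumption B. In \cite{SDN}, the hidden and observed variables form a Markov pair with a bounded density with respect to a product of probability measures. When the observation space is finite, this fits our setting: the pair is taken as hidden state and the sensor returns its second coordinate.

Only the transition kernel will be approximated. We therefore call \emph{model} a sequence $\cM=(R_t)_{t\geq1}$ of transition kernels. The original model $\cM_\star$ has $R_t=R$ for all $t$.

\begin{definition}
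A strategy $\pi$ with horizon $T$ consists of maps $\pi_t:\YY^{t-1}\to\Act$ for $t\in\ii1T$, and of a stopping time $\tau$ of the observations with values in $\ii1T$. In the model $\cM$ it generates the process
\[
X_0=\bx,\quad A_t=\pi_t(Y_1,\dots,Y_{t-1}),\quad X_t\sim R_t(\cdot|X_{t-1},A_t),\quad Y_t\sim G(\cdot|X_t,A_t).
\]
Its performance is $J_{\cM}(\pi)=\EE^\pi_{\cM}[\bH(X_\tau,Y_\tau)]$.
\end{definition}

The problem is to maximize $J_{\cM_\star}$. Stopping at time $0$ is left out because its reward is known. Randomized strategies are mixtures of the above, so all our bounds apply to them. For $h\in\{1,\bH\}$ and $y\in\YY^T$, set
\begin{gather*}
p^{\pi,h}_{\cM}(y)=\EE^\pi_{\cM}\big[h(X_\tau,Y_\tau)\I{(Y_1,\dots,Y_T)=y}\big],\\
d_T(\cM,\cM')=\max_{\pi,h}\sum_{y\in\YY^T}\big|p^{\pi,h}_{\cM}(y)-p^{\pi,h}_{\cM'}(y)\big|.
\end{gather*}
Suppose that $d_T(\cM_\star,\cM)\leq\delta$. Then, under every strategy, the laws of the observations differ by at most $\delta$ in $\ell^1$, and the performances differ by at most $\delta$. Hence the optimal values differ by at most $\delta$, and an optimal strategy for $\cM$ is $2\delta$-optimal for $\cM_\star$.

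\subsection{Finite state models}

\begin{definition}
A model has size at most $N$ if it is periodic, with some period $P$, and there are finite grids $\Gamma_1,\dots,\Gamma_P\subset\XX$ with $|\Gamma_1|+\dots+|\Gamma_P|\leq N$ such that $R_t(\cdot|x,a)$ is a mixture of Dirac masses at points of $\Gamma_t$, for all $t\in\ii1P$, $x$ and $a$.
\end{definition}

For such a model, $(t\bmod P,X_t)_{t\geq1}$ is a time-homogeneous controlled chain with at most $N$ states.

To discuss optimality in the uncontrolled case we admit more competitors. An \emph{$N$-state hidden Markov model} is any homogeneous Markov chain on at most $N$ abstract states, with any initial law and any sensor with values in $\YY$. Let $p$ and $\widehat p$ be the laws of the observations under $\cM_\star$ and under the competitor, and define
\[
e_N=\inf\ \sup_{T\geq1}\ \frac1T\sum_{y\in\YY^T}|p(y)-\widehat p(y)|,
\]
where the infimum is over all $N$-state hidden Markov models.

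\section{Approximation results}\label{sec:approx}

After recalling two classical tools, we replace the kernel by one that lives on a short random list. We then reduce the law of the list to finitely many atoms.

\subsection{Cubature and low rank approximation}

\begin{theorem}[Richter \cite{Richter}; see also \cite{BT}]\label{th:richter}
Let $\psi_1,\dots,\psi_n$ be integrable functions on a probability space with measure $\mu$. There is a probability measure $\widehat\mu$, a mixture of at most $n+1$ Dirac masses, such that $\int\psi_i\,d\widehat\mu=\int\psi_i\,d\mu$ for all $i$.
\end{theorem}

\begin{lemma}\label{lem:svd}
Let $K$ be a Hilbert--Schmidt operator between Hilbert spaces and $d\geq1$ an integer. There is a closed subspace of codimension at most $d$ on which $K$ has norm at most $\|K\|_{\HS}/\sqrt d$. In particular, $K=S+E$ with $\operatorname{rank}S\leq d$ and $\|E\|\leq\|K\|_{\HS}/\sqrt d$.
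\end{lemma}
\begin{proof}
The singular values satisfy $d\,s_{d+1}^2\leq\|K\|_{\HS}^2$. Take the orthogonal complement of the first $d$ right singular vectors.
\end{proof}

\subsection{First approximation}

Fix an integer $L\geq2$. Given a list $W=(u_1,\dots,u_L)\in\XX^L$, examine its entries in turn, accept $u_i$ with probability $r(u_i,x,a)/\rb$, and select the first accepted entry. If none of the first $L-1$ is accepted, select $u_L$. The index $i$ is thus selected with probability
\begin{align*}
\kappa_i(W,x,a)&=\frac{r(u_i,x,a)}{\rb}\prod_{j<i}\Big(1-\frac{r(u_j,x,a)}{\rb}\Big),\qquad i<L,\\
\kappa_L(W,x,a)&=\prod_{j<L}\Big(1-\frac{r(u_j,x,a)}{\rb}\Big).
\end{align*}
These numbers sum to one. Therefore, for every probability measure $\mu$ on $\XX^L$,
\[
R^\mu(\cdot|x,a)=\int\sum_{i=1}^L\kappa_i(W,x,a)\,\delta_{u_i}\ \mu(dW)
\]
is a transition kernel. If $\mu$ has $n$ atoms, then $R^\mu$ lives on at most $nL$ points. To a sequence $\boldsymbol\mu=(\mu_t)_{t\in\mathbb Z}$ of such measures we associate the model $\cM(\boldsymbol\mu)=(R^{\mu_t})_{t\geq1}$.

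\begin{lemma}\label{lem:first}
If $\mu_t=\lambda^{\otimes L}$ for all $t$, then $d_T(\cM_\star,\cM(\boldsymbol\mu))\leq2Te^{-(L-1)/\rb}$.
\end{lemma}
\begin{proof}
Since $\int r(u,x,a)\lambda(du)=1$, an index $i<L$ contributes $(1-1/\rb)^{i-1}R/\rb$ to the kernel. Hence $R^{\mu_t}=(1-\beta)R+\beta\lambda$ with $\beta=(1-1/\rb)^{L-1}$. Under any strategy, the two processes can be coupled so that they agree up to time $T$ with probability at least $1-T\beta$. The result follows because $0\leq h\leq1$.
\end{proof}

\subsection{Second approximation}

We first express $\cM(\boldsymbol\mu)$ through products of operators. A \emph{letter} is a pair $\ell=(a,v)\in\Act\times\YY$. To account for the initial state and the reward, a letter may carry a \emph{start mark}, a \emph{stop mark}, or both. A \emph{marked word} is a finite sequence of letters with at most one mark of each kind. There are at most $(m+1)^2q^m$ marked words of length $m$.

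For $s=(W,i)\in\XX^L\times\ii1L$, let $u(s)$ be the $i$-th entry of $W$. Let $\mathcal H_t$ be the $L^2$ space of the product of $\mu_t$ with the counting measure on $\ii1L$. For a letter $\ell=(a,v)$ and $s'=(W',i')$, define
\[
k_\ell(s',s)=\kappa_{i'}(W',x,a)\,G(v|u(s'),a)\,h(u(s'),v).
\]
Here $x=\bx$ if $\ell$ has a start mark and $x=u(s)$ otherwise, while $h=\bH$ if $\ell$ has a stop mark and $h=1$ otherwise. Let $K_\ell:\mathcal H_{t-1}\to\mathcal H_t$ be the integral operator with this kernel. The date $t$ will be clear from the context.

\begin{lemma}\label{lem:basic}
One has $\|K_\ell\|_{\HS}\leq\sqrt L$ and $\|K_\ell g\|_2\leq\|g\|_1\leq\sqrt L\|g\|_2$. Moreover, if the letters $\ell(v)=(a,v)$, $v\in\YY$, share the same action, and all or none of them have a start mark, then
\begin{equation}\label{eq:contract}
\sum_{v\in\YY}\|K_{\ell(v)}g\|_1\leq\|g\|_1 .
\end{equation}
\end{lemma}
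\begin{proof}
The kernel is nonnegative and satisfies
\begin{equation}\label{eq:rows}
\sum_{i'}k_\ell((W',i'),s)\leq1\quad\text{for all }W'\text{ and }s.
\end{equation}
So the sum of the squares is also at most one, and integration in $(W',s)$ gives the first bound. By (\ref{eq:rows}) again, $\sum_{i'}|K_\ell g(W',i')|\leq\|g\|_1$ for every $W'$, which gives the second. The third is the Cauchy--Schwarz inequality. Finally, (\ref{eq:rows}) remains true with $\sum_vk_{\ell(v)}$ in place of $k_\ell$, and this gives (\ref{eq:contract}).
\end{proof}

Now fix a date $t$, and let $\widehat{\boldsymbol\mu}$ be obtained from $\boldsymbol\mu$ by changing only $\mu_t$ into a probability measure $\widehat\mu$. Let $\omega=(\ell_{t-k},\dots,\ell_{t+k+1})$ be a marked word of length $2k+2$, $k\geq0$. Denote by $\Phi_\omega(W)$ the product
\[
K_{\ell_{t+k+1}}\cdots K_{\ell_{t-k}}:\ \mathcal H_{t-k-1}\to\mathcal H_{t+k+1}
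\]
computed with $\delta_W$ in place of $\mu_t$. Its kernel is jointly measurable in $W$ and its two arguments, is nonnegative and satisfies (\ref{eq:rows}). Thus $\|\Phi_\omega(W)\|_{\HS}\leq\sqrt L$. The product is linear in $\mu_t$, so the replacement changes it by
\[
\Delta_\omega=\int\Phi_\omega(W)\,(\widehat\mu-\mu_t)(dW).
\]
This operator involves only the measures at dates within distance $k+1$ of $t$. The next lemma shows that it controls the whole effect of the replacement, whatever the horizon.

\begin{lemma}\label{lem:site}
For all $k\geq0$ and $T\geq t\geq1$,
\[
d_T\big(\cM(\boldsymbol\mu),\cM(\widehat{\boldsymbol\mu})\big)\leq q^{2k+3}\sqrt L\ \max_{\omega}\|\Delta_\omega\|_{\HS},
\]
where $\omega$ runs over the marked words of length $2k+2$.
\end{lemma}
\begin{proof}
Fix $\pi$ and $h$. Extend the observation sequence to the dates $\ii{-k}{T+k+1}$. To each extended sequence associate a marked word as follows. Use the actions of $\pi$ on $\ii1T$ and a fixed action elsewhere. Put a start mark at date $1$ and, if $h=\bH$, a stop mark at date $\tau$. Apply the corresponding operators, in chronological order, to the probability density $1/L\in\mathcal H_{-k-1}$, and integrate the result. After summation over the added observations, this gives $p^{\pi,h}_{\cM(\boldsymbol\mu)}(y)$. The same holds for $\widehat{\boldsymbol\mu}$. It is therefore enough to bound the sum of the absolute differences over extended sequences.

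Split each word into a prefix ending at date $t-k-1$, a central word $\omega$ of length $2k+2$, and a suffix. Let $f\in\mathcal H_{t-k-1}$ be the function produced by the prefix. The difference to be bounded is the integral of the image of $\Delta_\omega f$ under the operators of the suffix.

Each letter depends only on the observations up to its date, and its action only on earlier ones. Hence (\ref{eq:contract}), applied from the last date backwards, bounds the sum over suffixes by
\[
\|\Delta_\omega f\|_1\leq\sqrt L\,\|\Delta_\omega\|_{\HS}\|f\|_2 .
\]
Each prefix is followed by at most $q^{2k+2}$ central words. Finally, the prefix is not empty, so $f=K_\ell f'$ and $\|f\|_2\leq\|f'\|_1$. The norms $\|f'\|_1$ sum to at most one by (\ref{eq:contract}), and each $f'$ is followed by at most $q$ letters. So the norms $\|f\|_2$ sum to at most $q$.
\end{proof}

The following proposition is the source of the superpolynomial rate. The number of atoms is exponential in $w$, while the error is exponentially small in $w^2$.

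\begin{proposition}\label{prop:key}
Let $w\geq1$ and $t\geq1$. One can choose $\widehat\mu$ with at most $4(w+2)^3L^2q^{2w+6}$ atoms, depending only on $\mu_{t-w-1},\dots,\mu_{t+w+1}$ and not otherwise on $t$, so that for all $T$
\[
d_T\big(\cM(\boldsymbol\mu),\cM(\widehat{\boldsymbol\mu})\big)\leq2L\,q^{3-w(w-1)/2}.
\]
\end{proposition}
\begin{proof}
Let $k\in\ii1w$ and let $\omega=(\ell,\omega',\ell')$ be a marked word of length $2k+2$, with first letter $\ell$ and last letter $\ell'$. Then
\[
\Delta_\omega=K_{\ell'}\,\Delta_{\omega'}\,K_\ell .
\]
The Hilbert--Schmidt operators from $\mathcal H_{t-k}$ to $\mathcal H_{t+k}$ form a Hilbert space. On this space, the linear map $D\mapsto K_{\ell'}DK_\ell$ is the tensor product of $K_{\ell'}$ and $K_\ell^*$. It is therefore itself Hilbert--Schmidt, with norm $\|K_{\ell'}\|_{\HS}\|K_\ell\|_{\HS}\leq L$, and it does not depend on $\widehat\mu$.

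Apply Lemma~\ref{lem:svd} to this map with $d_k=L^2q^{2(w-k+2)}$. We obtain at most $d_k$ operators $D_{\omega,j}$ such that
\begin{equation}\label{eq:gain}
\|\Delta_\omega\|_{\HS}\leq q^{-(w-k+2)}\|\Delta_{\omega'}\|_{\HS}
\end{equation}
as soon as $\Delta_{\omega'}$ is orthogonal to all of them. This orthogonality means that $\widehat\mu$ and $\mu_t$ give the same integral to the bounded functions $W\mapsto\langle\Phi_{\omega'}(W),D_{\omega,j}\rangle_{\HS}$.

As $k$ and $\omega$ vary, the number of these functions is at most
\[
\sum_{k=1}^w(2k+3)^2q^{2k+2}d_k\leq w(2w+3)^2L^2q^{2w+6}.
\]
Theorem~\ref{th:richter} provides a probability measure $\widehat\mu$, with the announced number of atoms, for which all the inequalities (\ref{eq:gain}) hold. For words of length two, $\|\Delta_\omega\|_{\HS}\leq2\sqrt L$. Multiplying the inequalities, we find for words of length $2w+2$
\[
\|\Delta_\omega\|_{\HS}\leq2\sqrt L\,q^{-w(w-1)/2-2w}.
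\]
Lemma~\ref{lem:site} with $k=w$ gives the result for $T\geq t$. For $T<t$ the distance is zero.
\end{proof}

It remains to carry out this replacement at all dates while using only a few different grids.

\begin{theorem}\label{th:main}
Suppose that Assumptions A and B hold. For every $\eps\in(0,1/3]$ there is a model $\widehat\cM$ of size at most
\begin{equation}\label{eq:size}
\big(q\rb\log(1/\eps)\big)^{C}\exp\sqrt{8\log q\,\log(1/\eps)},
\end{equation}
where $C$ is an absolute constant, such that $d_T(\cM_\star,\widehat\cM)\leq T\eps$ for all $T\geq1$. Consequently, as $N\to\infty$, there are models $\widehat\cM_N$ of size at most $N$ with
\[
d_T(\cM_\star,\widehat\cM_N)\leq T\exp\Big(-(1-o(1))\frac{\log^2N}{8\log q}\Big)\quad\text{for all }T\geq1,
\]
where $o(1)$ depends only on $N$, $q$ and $\rb$.
\end{theorem}
\begin{proof}
Set $L=1+\lceil\rb\log(4/\eps)\rceil$. Let $w$ be the least positive integer with $q^{w(w-1)/2}\geq4Lq^3/\eps$, and set $P=w+2$. Start from $\mu_t=\lambda^{\otimes L}$ for all $t$. By Lemma~\ref{lem:first}, this model is within $T\eps/2$ of $\cM_\star$.

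We modify the sequence in $P$ rounds, keeping it $P$-periodic. In round $j\in\ii1P$, apply Proposition~\ref{prop:key} to the current sequence at date $j$, and put the resulting measure at all dates congruent to $j$ modulo $P$.

To bound the effect of a round on $d_T$, change the dates of this class that lie in $\ii1T$ one at a time. The other dates do not affect $d_T$. Two dates of the class are at distance at least $w+2$. So when a date is changed, the measures within distance $w+1$ of it are exactly those used in Proposition~\ref{prop:key}, and the change costs at most $\eps/2$. Over the $P$ rounds each date of $\ii1T$ is changed once. By the triangle inequality, the final model satisfies $d_T(\cM_\star,\widehat\cM)\leq T\eps$.

Its size is at most $4(w+2)^4L^3q^{2w+6}$. By minimality, $w\leq2+\sqrt{2\log(4Lq^3/\eps)/\log q}$, so that
\[
2w\log q\leq\sqrt{8\log q\,\log(1/\eps)}+\sqrt8\log(4Lq^3)+4\log q .
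\]
This proves (\ref{eq:size}). The last statement follows by solving for $\eps$.
\end{proof}

\begin{remark}\rm
There is no conflict with the rate $N^{-1/m}$ of optimal quantization. The theorem does not approximate the law of $X_t$ against all Lipschitz functions. It arranges for the discretization error to be almost invisible to the given sensor and reward.
\end{remark}

\subsection{Consequences}

The construction can be carried out from samples. In the next statement, sampling from $\lambda$ and evaluating $r$, $G$ and $\bH$ have unit cost, and exact linear algebra, including singular value decompositions, has polynomial cost.

\begin{proposition}
Under Assumptions A and B, a randomized algorithm of cost polynomial in $q\rb/\eps$ returns a model of size at most (\ref{eq:size}) which, with probability at least $1-\eps$, satisfies $d_T(\cM_\star,\widehat\cM)\leq2T\eps$ for all $T$.
\end{proposition}
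\begin{proof}
Insert $P$ preliminary rounds in the previous proof. In round $j$, replace $\lambda^{\otimes L}$ on the class of $j$ by the empirical measure of $M$ new independent lists. For each of the at most $9q^2$ marked words of length two, $\Delta_\omega$ is a centered empirical mean given the earlier rounds, so $\EE\|\Delta_\omega\|^2_{\HS}\leq L/M$.

By Markov's inequality, with probability at least $1-\eps$, all these operators in all $P$ rounds have squared norm at most $9Pq^2L/(M\eps)$. Take $M=\lceil9Pq^8L^2\eps^{-3}\rceil$. Lemma~\ref{lem:site} with $k=0$ then shows that the preliminary rounds cost at most $T\eps$.

All spaces $\mathcal H_t$ now have dimension at most $ML$. The number of functions in Proposition~\ref{prop:key} is at most (\ref{eq:size}), which is polynomial in $q\rb/\eps$. They are obtained by matrix products and singular value decompositions. On a finite set, Theorem~\ref{th:richter} is Carath\'eodory's theorem, and atoms are removed one at a time by solving linear systems.
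\end{proof}

Since (\ref{eq:size}) depends mildly on $q$, it extends to the most common continuous sensor.

\begin{corollary}\label{cor:gauss}
Suppose that Assumption A holds, that $\bH$ depends only on the hidden state, and that $Y_t=\varphi(X_t)+\psi_t$, where $\varphi:\XX\to\RR^n$ is bounded and the $\psi_t$ are independent standard Gaussian vectors. There is $c>0$, depending only on $n$, $|\Act|$, $\rb$ and $\sup|\varphi|$, with the following property. For all large $N$ there is a model of size at most $N$, with the same sensor, that reproduces the law of the observations in total variation, and the performance of every strategy, within
\[
T\exp\big(-c\log^2N/\log\log N\big)\quad\text{for all }T\geq1.
\]
\end{corollary}
\begin{proof}
Suppose first that $n=1$ and $|\varphi|\leq b$. Let $\phi(z)=\pi^{-1/2}e^{-z^2}$ and $\eta=(\log(1/\eps))^{-1/2}$. Completing the square gives
\[
\sum_{j\in\mathbb Z}\eta\,\phi(\eta j-z)\,\phi(v-\eta j)=\frac{e^{-(v-z)^2/2}}{\sqrt{2\pi}}\ \sum_{j\in\mathbb Z}\eta\sqrt{\frac2\pi}\,e^{-2(\eta j-(v+z)/2)^2}.
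\]
By Poisson summation, the last sum differs from one by at most $2\sum_{k\geq1}e^{-\pi^2k^2/(2\eta^2)}=O(\eps)$. For $|z|\leq b$, the weights $\eta\phi(\eta j-z)$ with $|\eta j|>b+\eta+1/\eta$ sum to at most $\eps$. Discard them and normalize the others, with $z=\varphi(X_t)$. This defines a sensor whose output $Z_t$ takes $O(\log(1/\eps))$ integer values. Given $X_t$, the law of $Y_t$ is within $O(\eps)$ in total variation of that of $\eta Z_t+\psi'_t$, where $\psi'_t$ is independent with density $\phi$. For general $n$, do this in each coordinate.

Apply Theorem~\ref{th:main} to the sensor $Z$, for which $\log q=O(\log\log(1/\eps))$. The resulting model has size $\exp O\big(\sqrt{\log(1/\eps)\log\log(1/\eps)}\big)$. Given the noises $\psi'_t$, a strategy based on the $\eta Z_t+\psi'_t$ is a strategy based on the $Z_t$, so its error is at most $T\eps$. Returning to the Gaussian sensor in both models costs $O(T\eps)$. Solving for $\eps$ concludes the proof.
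\end{proof}

The theorem also limits the cost of not knowing the model. By the chain rule, the relative entropy below is the cumulative excess logarithmic loss of the predictor that uses the conditional laws of $Q_T$. For comparison, the corresponding minimax quantity is of order $\sqrt T$ for renewal processes \cite{CS}.

\begin{corollary}
Fix $\YY$, with $|\YY|=q$, and $\rb$. There are laws $Q_T$ on $\YY^T$ such that the law $p$ of the observations of every uncontrolled model satisfying Assumption A, whatever its state space, sensor and initial state, obeys
\[
\sum_{y\in\YY^T}p(y)\log\frac{p(y)}{Q_T(y)}\leq\exp\big((8+o(1))\sqrt{\log q\,\log T}\big)=T^{o(1)},
\]
uniformly in the model.
\end{corollary}
\begin{proof}
Let $N$ be the bound (\ref{eq:size}) for $\eps=T^{-2}$. Round the initial law and the rows of the transition and sensor matrices of $N$-state hidden Markov models to precision $T^{-2}$ in $\ell^1$. This gives a finite family $\mathcal F$ of laws on $\YY^T$, with $\log|\mathcal F|=O(N^2\log(NT))$, such that every $p$ is within $3/T$ in $\ell^1$ of some $p'\in\mathcal F$.

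Let $Q_T$ be the equal mixture of the uniform law and the average of $\mathcal F$. Where $p\leq2p'$, we have $p/Q_T\leq4|\mathcal F|$. The remaining set has $p$-probability at most $6/T$, and there $p/Q_T\leq2q^T$. So the relative entropy is $O(N^2\log(NT))$.
\end{proof}

\subsection{The exact constant}

For uncontrolled chains, Theorem~\ref{th:main} gives $\liminf\log(1/e_N)/\log^2N\geq1/(8\log q)$. A lower bound on the density leaves room for small corrections of either sign, and this improves the constant.

\medskip\noindent\textbf{Assumption C.} The chain is uncontrolled and $\inf r>0$.

\begin{theorem}\label{th:sharp}
Suppose that Assumptions A, B and C hold. Then, as $N\to\infty$,
\[
e_N\leq\exp\Big(-\frac{\log^2N}{2\log q}+O(\log^{3/2}N)\Big),
\]
where the implied constant may depend on the model.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Examples}\label{sec:ex}

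\subsection{A model that attains the rate}

The following model has a very slight preference for palindromes. A finite chain can reproduce it only if it has about as many states as there are half-palindromes.

\begin{theorem}\label{th:lower}
For every $q\geq2$ there is an uncontrolled model with $\YY=\ii0{q-1}$, $1/2\leq r\leq3/2$ and $\bH(x,y)=\I{y=0}$ that has the following property. For every $N$-state hidden Markov model, equipped with any reward, there is a stopping time bounded by $2\log N/\log q+O(1)$ whose performances in the two models differ by at least
\[
\exp\Big(-\frac{\log^2N}{2\log q}-O(\log N\log\log N)\Big).
\]
The implied constants depend only on $q$. For this model,
\[
\lim_{N\to\infty}\frac{\log(1/e_N)}{\log^2N}=\frac1{2\log q}.
\]
\end{theorem}
\begin{proof}
\emph{The model.} The $m\times m$ Hartley matrix, with entries $m^{-1/2}(\cos+\sin)(2\pi ij/m)$, is orthogonal, and its entries are at most $\sqrt{2/m}$ in absolute value. For $k\geq0$ and $y\in\YY$, let $U_{k,y}:\RR^{q^k}\to\RR^{q^{k+1}}$ apply this matrix and place the result in the block of index $y$, out of $q$ blocks. Then $U_{k,y}^\top U_{k,y'}=\I{y=y'}\mathrm{Id}$. Hence the vectors $U_{n-1,s_n}\cdots U_{0,s_1}1$, for $s\in\YY^n$, are orthonormal.

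Let $n$ range over the positive multiples of $4$. For $k\in\ii0{2n}$, set $m_{n,k}=q^{\min(k,2n-k)}$. For $k<n$, set
\[
M_{n,k,y}=\sqrt{q^k/2}\ U_{k,y},\qquad M_{n,2n-1-k,y}=M_{n,k,y}^\top .
\]
Each $M_{n,k,y}$, $k<2n$, is an $m_{n,k+1}\times m_{n,k}$ matrix with entries in $[-1,1]$.

A hidden state is $x=(y,\sigma,n,k,i)$ with $y\in\YY$, $\sigma=\pm1$, $k\in\ii0{2n}$ and $i\in\ii1{m_{n,k}}$. The sensor returns $y$. Under $\lambda$, the pair $(n,k)$ has probability $c_n$, proportional to $n^{-3}$, and given this pair, $y$, $\sigma$ and $i$ are independent and uniform. The initial state $\bx$ is an additional point, of mass zero, at which $\sigma=0$. Let $\chi(y)=\I{y=0}-\I{y=1}$ and, for $u=(y',\sigma',n',k',i')$, define
\[
r(u,x)=1+\frac16\Big[\sigma'\I{k'=0}+\sigma\chi(y')\I{k=2n}+\sigma\sigma'\I{n'=n,\,k'=k+1}M_{n,k,y'}(i',i)\Big].
\]
Set also $r(\bx,x)=1$. Each term in the bracket has $\lambda$-mean zero in $u$. So $r$ is a transition density with values in $[1/2,3/2]$.

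\emph{Word probabilities.} For $\omega\in\YY^t$, let $p(\omega)$ be its probability. Let $a_{n,k}(\omega)$ be the vector whose $i$-th entry is the expectation of $\sigma(X_t)$ on the event that $\omega$ is observed and the last three coordinates of $X_t$ are $(n,k,i)$. For the empty word, $p=1$ and $a=0$. The definition of $r$ gives
\begin{equation}\label{eq:rec}
\begin{gathered}
p(\omega y)=\frac{p(\omega)}q+\frac{\chi(y)}{6q}\sum_na_{n,2n}(\omega),\qquad a_{n,0}(\omega y)=\frac{c_n}{6q}\,p(\omega),\\
a_{n,k+1}(\omega y)=\frac{c_n}{6q\,m_{n,k+1}}\,M_{n,k,y}\,a_{n,k}(\omega).
\end{gathered}
\end{equation}
Now let $n$ be the least positive multiple of $4$ with $q^n\geq2N$. Let $p^-$ be the solution of (\ref{eq:rec}) when all $a_{n',k}$ with $n'\geq n$ are deleted. Since $\sum_km_{n',k}\leq3q^{n'}$, this reduced linear recursion has dimension at most $3\sum_{j\geq1}q^{n-4j}\leq q^n/5$.

The number $a_{n',2n'}$ vanishes before time $2n'+1$. So $p=p^-$ on words of length at most $2n+1$. For $s,s'\in\YY^n$, let $\omega_{s,s'}=(0,s_1,\dots,s_n,s'_n,\dots,s'_1)$. By (\ref{eq:rec}) and orthonormality,
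\[
p(\omega_{s,s'}0)=p^-(\omega_{s,s'}0)+\gamma_n\I{s=s'},\qquad
\gamma_n=\frac1{6q}\Big(\frac{c_n}{6q}\Big)^{2n+1}\prod_{k=0}^{n-1}\frac{q^k/2}{q^{k+1}q^k}.
\]
Note that $\log\gamma_n=-\frac12n^2\log q-O(n\log n)$.

\emph{Rank.} Let $\tau_{s,s'}$ equal $2n+2$ if the first $2n+1$ observations are $\omega_{s,s'}$, and $2n+1$ otherwise. Let $B(s,s')$ be its performance minus that of the constant time $2n+1$. Then
\[
B(s,s')=p(\omega_{s,s'}0)-\I{s'_1=0}\,p(\omega_{s,s'}).
\]
Thus $B=\gamma_n\mathrm{Id}+B^-$, where $B^-$ is defined in the same way from $p^-$. The matrix $B^-$ factors through the state of the reduced recursion at time $n+1$, so its rank is at most $q^n/5$.

For an $N$-state competitor, the matrix $\widehat B$ of performance differences has rank at most $N$, by conditioning on the hidden state at time $n+1$. Hence the $q^n\times q^n$ matrix $B^--\widehat B$ is singular, and $\gamma_n$ is an eigenvalue of $B-\widehat B$. Some entry of $B-\widehat B$ is therefore at least $\gamma_nq^{-n}$ in absolute value. For one of the two stopping times involved, the error is at least $\gamma_nq^{-n}/2$. Since $n=\log N/\log q+O(1)$, this is the first claim.

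If the competitor uses the reward $\I{y=0}$, this error is at most the $\ell^1$ distance between the laws of $2n+2$ observations. So $e_N\geq\gamma_nq^{-n}/(4n+4)$, and Theorem~\ref{th:sharp} gives the limit.
\end{proof}

\begin{remark}\rm
Lipschitz regularity, as assumed in \cite{SDN}, does not improve the order $\log^2N$. Enumerate $\bx$ and then the points $(\sigma,n,k,i)$ by increasing $n$, and place the $j$-th at $1/j\in\RR$. A point with index $n$ is then at distance at least a constant times $q^{-2n}$ from all others. Multiply the first term in the bracket defining $r$ by $q^{-2n'}$ and the other two by $q^{-2n}$. The density becomes Lipschitz, and the proof is unchanged except that $\gamma_n$ is multiplied by $q^{-2n(2n+2)}$.
\end{remark}

\subsection{The water tank}\label{sec:tank}

In the example of \cite{SDN}, the water level follows $X_t=\min(X_{t-1}+\xi_t,1)$, where the $\xi_t$ are exponential with rate $5$. One observes the projection on $[0,1]$ of $X_t+0.03\,\psi_t$, with $\psi_t$ standard Gaussian, and the reward is $1-|x-1/2|$. Assumption A holds with $\rb=10$ if $\lambda$ is the equal mixture of $\delta_1$ and the uniform law on $[0,1]$. The observation is a function of $X_t/0.03+\psi_t$, so Corollary~\ref{cor:gauss} applies.

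Thus $N$ hidden states give the optimal value, and a nearly optimal stopping rule, with error $O\big(T\exp(-c\log^2N/\log\log N)\big)$. The bound obtained by quantizing $\lambda$ is of order $1/N$. This comparison is asymptotic, and we make no claim for the small grids used in the experiments of \cite{SDN}.

\appendix
\section{Appendix: Proof of Theorem~\ref{th:sharp}}

Observations $v$ with $\int G(v|u)\lambda(du)=0$ never occur. We discard them and use $q$ only as an upper bound on the number of the others. Constants may depend on the model.

On $L^2(\lambda)$, let $R$ be the integral operator with kernel $r$, and let $G_v$ be multiplication by $G(v|\cdot)$. For $\alpha=(v_1,\dots,v_k)$, let $g_\alpha(u,x)$ be the kernel of $RG_{v_k}R\cdots G_{v_1}R$. It is the density, starting from $x$, of observing $\alpha$ and then moving to $u$. It is at most $\rb$ and, by Assumption C, bounded away from zero. We identify kernels with operators. If $K_j=S_j+E_j$ for all $j$, then
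\begin{equation}\label{eq:expand}
K_1\cdots K_h=E_1\cdots E_h+\sum_{j=1}^hE_1\cdots E_{j-1}S_jK_{j+1}\cdots K_h .
\end{equation}

A kernel has \emph{width} at most $n$ if it is a sum of $n$ products $b(u)a(x)$ of bounded nonnegative functions. In the next lemma the error is a product of two distances, one for the past and one for the future. The way signs are removed in its proof goes back to \cite{Tura}.

\begin{lemma}\label{lem:gate}
Let $n$ be large enough and $\alpha\in\YY^{27}$. Let $F,B\subset L^2(\lambda)$ be subspaces of dimension at most $n$, with $1\in B$. There is a kernel $\widehat g_\alpha$ of width $O(n)$, bounded by $\rb+1$, such that $\int\widehat g_\alpha(u,x)\lambda(du)=\int g_\alpha(u,x)\lambda(du)$ for all $x$, and
\begin{equation}\label{eq:twosided}
|\langle b,(g_\alpha-\widehat g_\alpha)f\rangle|\leq\dist(b,B)\,\dist(f,F)\quad\text{for all }b,f\in L^2(\lambda).
\end{equation}
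The constants do not depend on $F$ and $B$.
\end{lemma}
\begin{proof}
\emph{A nonnegative approximation.} Write $\alpha=(\alpha',v,\alpha'')$, with $\alpha'$ and $\alpha''$ of length $13$. Then
\[
g_\alpha(u,x)=\int g_{\alpha''}(u,z)\,g_{\alpha'}(z,x)\,\nu(dz),\qquad\nu(dz)=G(v|z)\lambda(dz).
\]
We have $g_{\alpha'}(z,x)=\langle r(z,\cdot),Q\,r(\cdot,x)\rangle$, where $Q$ is a product of $12$ operators of Hilbert--Schmidt norm at most $\rb$. Let $d=\lceil\sqrt n\rceil$. By Lemma~\ref{lem:svd} and (\ref{eq:expand}), $Q$ is within $\rb^{12}d^{-6}$ of an operator of rank at most $12d$. So $g_{\alpha'}$ is uniformly within $O(n^{-3})$ of a sum of $12d$ products of bounded functions of $z$ and of $x$. The same holds for $g_{\alpha''}$.

Apply Theorem~\ref{th:richter} to the normalization of $\nu$ and to the $144d^2$ products of the functions of $z$ so obtained. This gives weights $\nu_j>0$, with sum $\nu(\XX)$, at $O(n)$ points $z_j$. The kernel
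\[
g^0(u,x)=\sum_j\nu_j\,g_{\alpha''}(u,z_j)\,g_{\alpha'}(z_j,x)
\]
is such that $\Delta=g_\alpha-g^0$ satisfies $|\Delta|\leq\theta$ everywhere, with $\theta=O(n^{-3})$.

Let $\zeta\in(0,1/2]$ be a lower bound for $g_{\alpha'}$, $g_{\alpha''}$ and $\nu(\XX)$. The identity $ba=(b-\zeta)a+\zeta(a-\zeta)+\zeta^2$ shows that $g^0-\zeta^3$ has width $O(n)$.

\emph{A signed correction.} Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $F$ and $B$ with the $L^1(\lambda)$ norm, and extend the functionals by the Hahn--Banach theorem. We obtain projections
\[
\Pi_Ff=\sum_i\langle\phi_i,f\rangle f_i,\qquad\Pi_Bb=\sum_j\langle\psi_j,b\rangle b_j
\]
onto $F$ and $B$, with $\|f_i\|_1=\|b_j\|_1=1$ and $|\phi_i|,|\psi_j|\leq1$. Their norms on $L^1$ are at most $n$. Define
\[
\widetilde\Delta(u,x)=\sum_i(\Delta f_i)(u)\,\phi_i(x)+\sum_j\psi_j(u)\Big[(\Delta^*b_j)(x)-\sum_i\langle b_j,\Delta f_i\rangle\phi_i(x)\Big]
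\]
and $\widehat g_\alpha=g^0+\widetilde\Delta$. Since $\Pi_B1=1$, the integral of $\widetilde\Delta(\cdot,x)$ equals $(\Delta^*1)(x)$. This is the required equality of masses. Moreover,
\[
\langle b,(g_\alpha-\widehat g_\alpha)f\rangle=\big\langle b-\Pi_Bb,\ \Delta(f-\Pi_Ff)\big\rangle .
\]
Its absolute value is at most $\theta(n+1)^2\dist(b,B)\dist(f,F)$, because $\|\cdot\|_1\leq\|\cdot\|_2$. This gives (\ref{eq:twosided}) for large $n$.

Finally, with $\theta'=(n+1)\theta$, the kernel $\widetilde\Delta$ is a sum of $2n$ terms $\theta'b(u)a(x)$ with $|a|,|b|\leq1$. Since
\[
1+ba=\tfrac12\big[(1+b)(1+a)+(1-b)(1-a)\big],
\]
the kernel $\widetilde\Delta+2n\theta'$ has width at most $4n$. For large $n$ we have $2n\theta'\leq\zeta^3$. Hence
\[
\widehat g_\alpha=(g^0-\zeta^3)+(\widetilde\Delta+2n\theta')+(\zeta^3-2n\theta')
\]
has width $O(n)$, and $\widehat g_\alpha\leq\rb+\theta+2n\theta'\leq\rb+1$.
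\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:sharp}.}
Let $w$ be a large integer and $m=\lceil\sqrt w\rceil$. Divide time into blocks, each made of $m$ ordinary steps followed by a \emph{gate} of $28$ steps. An ordinary step with observation $v$ acts by $G_vR$. A gate with observations $(\alpha,v)\in\YY^{27}\times\YY$ acts by $G_vg_\alpha$. We call these operators \emph{factors}.

We shall replace the $g_\alpha$ in each gate by kernels $\widehat g_\alpha$ from Lemma~\ref{lem:gate}. These are nonnegative and have the same masses, so every intermediate system defines a stochastic process. All its factors have kernels in $[0,\rb+1]$. Sort the gates into $w$ classes according to their index modulo $w$. We treat the classes one after another, using the same $\widehat g_\alpha$ throughout a class. Gates of the same class are separated by more than $w$ steps.

\emph{Choice of the subspaces.} Consider a gate of the current class that is preceded by more than $w$ steps. Let $K_1,K_2,\dots$ be the factors met when going backwards from it. Let $t_j$ be the total number of steps in the first $j$ of them, and let $h$ be maximal with $t_h\leq w$. By Lemma~\ref{lem:svd}, for each value of its observations, $K_j=S_j+E_j$ with
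\[
\operatorname{rank}S_j\leq\lceil\rb+1\rceil^2q^{w-t_j},\qquad\|E_j\|\leq q^{-(w-t_j)/2}.
\]
Let $F$ be the span of the ranges of $E_1\cdots E_{j-1}S_j$, over $j\leq h$ and over the at most $q^{t_j}$ values of the observations involved. Its dimension is $O(wq^w)$, and by periodicity it is the same for all such gates of the class. The $t_j$ cover all of $\ii1w$ except $O(\sqrt w)$ integers. So (\ref{eq:expand}) gives
\[
\dist(K_1\cdots K_hf_0,F)\leq\rho\|f_0\|_2,\qquad\rho=q^{-w^2/4+O(w^{3/2})}.
\]
At most one gate of the class is preceded by $w$ steps or fewer. If there is one, add to $F$ the at most $q^w$ unnormalized filter densities at its entrance.

Apply the same construction to the adjoints of the factors $K'_1,\dots,K'_{h'}$ that follow the gate within $w$ steps. Multiply the resulting space by each $G_v$ and add the constants. This gives a space $B$ of dimension $O(wq^w)$ with
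\[
\dist\big(G_vK_1'^*\cdots K_{h'}'^*b_0,B\big)\leq\rho\|b_0\|_2 .
\]
We use Lemma~\ref{lem:gate} with these two spaces and with $n$ of order $wq^w$.

\emph{Error.} Fix $T$. Gates that start after $T$ do not affect the first $T$ observations, and we replace the other gates of the class one at a time. It is enough to compare the laws up to the end of a block later than $T+w+56$. The probability of a word changes by $\langle b,(\widehat g_\alpha-g_\alpha)f\rangle$, where $f$ is the unnormalized filter density at the entrance of the gate, and $b$ is the probability of the rest of the word given the state at its exit.

For an early gate, $f\in F$ and the change is zero. Otherwise $f$ and $b$ have the forms above, and (\ref{eq:twosided}) bounds the change by $\rho^2\|f_0\|_2\|b_0\|_2$. Here $f_0$ depends only on the observations before the factors $K_j$, and $b_0$ only on those after the factors $K'_j$.

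Each $f_0$ is obtained by applying one factor to a positive measure, and the masses of these measures sum to one. Each $b_0$ is obtained by applying the adjoint of one factor to a nonnegative function, and these functions sum to one. Hence $\sum\|f_0\|_2$ and $\sum\|b_0\|_2$ are both at most $(\rb+1)q^{28}$. The remaining observations take at most $q^{2w+28}$ values. So each replacement costs $O(q^{2w}\rho^2)$ in $\ell^1$, and the total error over all classes is at most
\[
T\,q^{-w^2/2+O(w^{3/2})}.
\]

\emph{Number of states.} In the final system, write $\widehat g_\alpha(u,x)=\sum_ib_{\alpha,i}(u)a_{\alpha,i}(x)$ with $O(n)$ nonnegative terms. After dropping null terms and rescaling, the $b_{\alpha,i}$ are probability densities, and then $\sum_{\alpha,i}a_{\alpha,i}(x)=1$. A gate entered at $x$ can thus be run by drawing $(\alpha,i)$ with probability $a_{\alpha,i}(x)$, emitting $\alpha$, and drawing the exit state from $b_{\alpha,i}$. Call \emph{label} the triple formed by $\alpha$, $i$ and the class of the gate. There are $O(wn)$ labels.

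Cut the observation sequence just after each $\alpha$, which gives segments of length at most $m+28$. Given a label, the next segment and the next label are independent of the past, with a law that depends only on that label. Take as hidden state the part of the current segment not yet emitted, together with the label that ends it. This is a homogeneous hidden Markov model for the final process, with
\[
O(wnq^m)=q^{w+O(\sqrt w)}
\]
states. Given $N$, we may therefore take $w=\log N/\log q-O(\sqrt{\log N})$, and the theorem follows.\hfill$\Box$

\end{document}
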